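# The Minimum Peak Age of Remote Monitoring with Satellites, and When a Satellite Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the monitoring network of Kang, Tripathi and Brinton. Fixed sensors, UAVs moving on a graph, and a satellite with two-state Markov availability send non-preemptive multi-packet updates over one unreliable channel. Those authors evaluated the weighted peak Age of Information (AoI) of stationary randomized schedulers for given UAV trajectories. We determine its infimum over all non-anticipatory policies, with scheduling and UAV motion chosen jointly and peaks averaged cell by cell. The value is the minimum of an explicit sum of ratios over a simplex cut by one half-space, and stationary randomized policies approach it. If all terrestrial nodes have the same mean service time, the satellite lowers the optimum if and only if a threshold condition holds, and this condition does not involve the length of outages. With two different terrestrial service times, the same question is coNP-hard. For general networks, one convex program solves the problem within a factor 1.061. With packet counts given in unary there is a polynomial-time approximation scheme, but no efficient one unless FPT = W[1].

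## I. Introduction

A monitoring system can refresh its picture of a region in several ways. A ground sensor reports on one location. A UAV reports on a neighborhood that changes as it moves. A satellite reports on everything at once, but its updates may be long and are lost if it leaves before they finish. When these sources share a channel, time given to one is taken from the others.

Kang, Tripathi and Brinton [1] modeled this tradeoff and asked when the satellite deserves channel time. Their main result [1, Props. IV.1–IV.2] expresses the peak AoI of a given stationary randomized scheduler with fixed UAV trajectories. They derive a condition for satellite use when there are no UAVs, cell weights are equal, sensor access probabilities are fixed, and availability periods are infinitely long. They leave the joint optimization of mobility, scheduling and satellite use open.

A comparison of two fixed schedulers may favor the satellite only because the terrestrial scheduler is poorly tuned. We therefore address a stronger question:

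> ***What is the smallest peak age that any policy can reach, and when does the satellite lower it?***

### A. Related works

For single-slot updates, Talak, Karaman and Modiano proved that stationary policies minimize peak age [2], also when i.i.d. channel states are observed [3]. Tripathi, Talak and Modiano proved that a random walk is peak-age optimal for one mobile agent that refreshes one vertex per slot [4]. These are the closest optimality results, and we follow their idea of expressing peak age through long-run rates. Their objectives are convex. Here a cell can be served by both fast and slow nodes, which destroys convexity, and availability can change during an update.

For average age, constant-factor policies are known for correlated sources [5] and for mixed update sizes [6]. Sums of ratios arise in preemption control for correlated sources [7]. He, Dán and Fodor proved NP-hardness of a different peak-age problem, involving camera assignment under interference [8].

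Approximation schemes are known for a fixed number of ratios [9], whereas we have one ratio per cell. Our scheme combines two existing tools. One is the use of auxiliary variables and mean inequalities in fractional programming [10], [11]. The other is Maurey's sampling argument, which is closely related to the grid method for polynomials on the simplex [12].

### B. Summary of Contributions

All results concern the non-preemptive model of Section II.

- We determine the optimal peak age over all policies and UAV trajectories, for all availability parameters (Theorem IV.2).
- We give a sufficient condition for the satellite to lower this optimum. It is also necessary when the terrestrial mean service times are equal (Proposition IV.3).
- We give a 1.061-approximation and an approximation scheme for the joint problem (Proposition V.1).
- We prove that with two terrestrial service times it is coNP-hard to decide whether the satellite helps. The same reduction rules out an efficient approximation scheme unless FPT = W[1] (Proposition V.2).

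## II. System Model and Problem Formulation

### A. Graph-Based Network Model

The cells are the vertices of a connected undirected graph $(\mathcal V,\mathcal E)$ with $|\mathcal V|\ge2$. A sensor covers its own cell. UAV $j$ covers the cells within $r_j$ hops of its position. It moves to an adjacent cell exactly when it completes an update. Sensors and UAVs are called *terrestrial*. We assume that there is a UAV or that every cell has a sensor.

The satellite covers all cells. Its availability is a Markov chain on $\{A,U\}$ that leaves $A$ (available) with probability $\lambda_A\in(0,1)$ per slot and leaves $U$ with probability $\lambda_U\in(0,1)$. Put
$$\pi_A=\frac{\lambda_U}{\lambda_A+\lambda_U},\qquad \pi_U=1-\pi_A,\qquad \rho=1-\lambda_A-\lambda_U .$$

### B. Communication Model

An update of node $k$ has $l_k$ packets. Each transmission takes one slot and succeeds with probability $p_k>0$, independently of everything else.

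A slot that begins with a free channel is an *epoch*. At an epoch the controller idles for one slot or starts an *attempt* with a fresh update. It may choose the satellite only in state $A$. We use the access rule of [1, Sec. IV]: if the first packet fails, the channel is released, and otherwise the node keeps it until $l_k$ packets have arrived. A satellite attempt also ends, unsuccessfully, if the satellite becomes unavailable first.

### C. Age of Information (AoI)

Suppose the $i$th completed update covering cell $m$ starts in slot $t_{m,i}$ and lasts $D_{m,i}$ slots. The age is $A_m(t)=t-t_{m,i}+1$, where $i$ is the last such update completed before slot $t$. The peaks and their average are
$$A_m^{\rm peak}(i)=t_{m,i}-t_{m,i-1}+D_{m,i},\qquad \bar A_m^{\rm peak}=\limsup_{n\to\infty}\frac1n\sum_{i=1}^nA_m^{\rm peak}(i), \tag{1}$$
with $t_{m,0}=0$. This is the normalization of [1, Prop. IV.1]. We set $\bar A_m^{\rm peak}=\infty$ if the cell is refreshed only finitely often.

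### D. Policy Objectives

A policy chooses attempts and UAV moves using the entire past, the current availability, and private randomness. For weights $w_m>0$ (in [1], $w_m=\alpha_m/|\mathcal V|$), let
$$J_\pi=\sum_m w_m\,\mathbb E[\bar A_m^{\rm peak}],\qquad J^*=\inf_\pi J_\pi .$$
Let $J_0^*$ be the infimum over policies that never use the satellite. We say that **the satellite helps** if $J^*<J_0^*$.

This objective uses the per-cell averages of [1, Eq. (8)]. In [1, Eq. (10)] the limit is instead taken after the expectation and the sum. The two forms agree for the stationary policies of Section IV. By Fatou's lemma, our lower bound also holds in the second form for every policy whose per-cell averages converge almost surely.

## III. AoI Analysis: Lower Bound

We first describe one attempt at node $k$. Let $d_k$ be its mean duration, and let $\tau_k=d_k/\mathbb P(\text{completion})$ be the channel time spent per delivered update. The *mean service time* $s_k$ is the mean duration given completion. Clearly $s_k\le\tau_k$. Define
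$$g_k(z)=\frac{p_kz}{1-(1-p_k)z},\qquad \psi_k(z)=z\bigl(1-p_k+p_k\,g_k(z)^{l_k-1}\bigr).$$
We treat idling as a node that delivers nothing, with $d_k=1$ and $\psi_k(z)=z$.

**Lemma III.1.** *A terrestrial node has*
$$d_k=l_k,\qquad \tau_k=l_k/p_k,\qquad s_k=1+(l_k-1)/p_k .$$
*For $k\ne{\rm sat}$, let $\eta_k=1-\psi_k(\rho)>0$. After an attempt at $k$, the availability at the next epoch differs from the current one with probability $\pi_U\eta_k$ in state $A$, and $\pi_A\eta_k$ in state $U$.*

*The satellite has $d_{\rm sat}=(1-\psi_{\rm sat}(1-\lambda_A))/\lambda_A$ and*
$$\tau_{\rm sat}=\frac{1-\lambda_A}{\lambda_A}\left[\Bigl(1+\frac{\lambda_A}{p_{\rm sat}(1-\lambda_A)}\Bigr)^{l_{\rm sat}}-1\right],\qquad s_{\rm sat}=1+\frac{l_{\rm sat}-1}{p_{\rm sat}+\lambda_A-p_{\rm sat}\lambda_A}. \tag{2}$$
*After a satellite attempt, the next epoch is in state $U$ with probability $\lambda_Ad_{\rm sat}$.*

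The proof is in Appendix A.

Next we account for mobility. The set $\mathcal A$ of *activities* consists of idling, the sensors, the satellite, and all pairs $(j,e)$ of a UAV and an edge. An update of UAV $j$ belongs to $(j,e)$ if the UAV then moves along $e$. Each activity inherits the parameters of its node.

Let $f_{m,(j,e)}\in\{0,\frac12,1\}$ be the fraction of the endpoints of $e$ from which UAV $j$ covers $m$. For the other activities, let $f_{m,a}\in\{0,1\}$ indicate coverage. With $\theta_a=\pi_A\eta_a/d_a$, define the sets of time shares
$$\mathcal P=\Bigl\{u\in\mathbb R_{\ge0}^{\mathcal A}:\ \sum_au_a=1,\quad \lambda_Au_{\rm sat}\le\sum_{a\ne{\rm sat}}\theta_au_a\Bigr\},\qquad \mathcal P_0=\{u\in\mathcal P:u_{\rm sat}=0\}. \tag{3}$$
With idling omitted from the sums over $a$, put
$$\gamma_m(u)=\sum_a\frac{f_{m,a}u_a}{\tau_a},\qquad N_m(u)=1+\sum_a\frac{f_{m,a}s_au_a}{\tau_a},\qquad \Phi(u)=\sum_mw_m\frac{N_m(u)}{\gamma_m(u)}. \tag{4}$$
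On $\mathcal P$ we have $1\le N_m\le2$, and $\Phi$ is continuous as a map into $(0,\infty]$.

**Lemma III.2.** *Under every policy, almost surely,*
$$\sum_mw_m\bar A_m^{\rm peak}\ge\min_{\mathcal P}\Phi .$$
*The average age satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\sum_mw_m\mathbb E[A_m(t)]\ \ge\ \min_{u\in\mathcal P}\sum_mw_m\Bigl(\frac1{2\gamma_m(u)}+\frac32\Bigr). \tag{5}$$
*If the policy never uses the satellite, $\mathcal P$ may be replaced by $\mathcal P_0$.*

The proof is in Appendix B. Bound (5) is a by-product, obtained by the convexity argument of [13]. Unlike [1, Lemma III.2], it contains no quantity that depends on the policy. For example, take $n$ cells of weight $1/n$, served only by one reliable single-packet sensor each. Then (5) gives the exact value $(n+3)/2$, while the earlier bound gives $1$. We do not claim that (5) is tight in general.

## IV. Randomized Scheduling Policy

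We now show that the peak-age bound is tight, and then use it to decide when the satellite helps.

### A. Optimality of Randomized Scheduling

A *stationary randomized (SR) policy* has three ingredients:

- a probability $\mu_{\rm sat}\in[0,1]$;
- a distribution $(\mu_k)$ on the terrestrial nodes and idling;
- for each UAV $j$, a positive distribution $(\chi_{j,e})$ on the edges.

In state $A$ the policy picks the satellite with probability $\mu_{\rm sat}$. Otherwise, and always in state $U$, it draws from $(\mu_k)$. UAV $j$ leaves its cell along an incident edge $e$ with probability proportional to $\chi_{j,e}$.

**Proposition IV.1.** *For an SR policy, put $\eta=\sum_{k\ne{\rm sat}}\mu_k\eta_k$ and*
$$r=\frac{\mu_{\rm sat}\pi_A\eta}{(1-\mu_{\rm sat})\eta+\mu_{\rm sat}\lambda_Ad_{\rm sat}},\qquad Z=rd_{\rm sat}+\sum_{k\ne{\rm sat}}\mu_kd_k. \tag{6}$$
*Let $u_{\rm sat}=rd_{\rm sat}/Z$ and $u_{(j,e)}=\mu_jd_j\chi_{j,e}/Z$, and let $u_k=\mu_kd_k/Z$ for sensors and idling. Then $\bar A_m^{\rm peak}=N_m(u)/\gamma_m(u)$ almost surely for every $m$.*

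For $\mu_{\rm sat}=0$ this recovers [1, Prop. IV.1]. For $\mu_{\rm sat}>0$ it replaces [1, Prop. IV.2] and needs no infinite series. The factor $\beta_{\rm sat}$ in that formula is built from the probabilities that availability stays constant during an attempt. Equation (6) accounts for any number of changes, so the two expressions need not coincide.

**Theorem IV.2.** *For every network of Section II,*
$$J^*=\min_{u\in\mathcal P}\Phi(u),\qquad J_0^*=\min_{u\in\mathcal P_0}\Phi(u).$$
*Every $u\in\mathcal P$ whose non-satellite coordinates are positive arises from an SR policy as in Proposition IV.1. Hence SR policies come arbitrarily close to both values.*

Thus the optimal peak age cannot be lowered by observing the ages or by coordinating the positions of different UAVs. Nor can it be lowered by using a different terrestrial mix during outages. The UAVs have exponentially many joint positions, but the program has only one variable per activity. Both results are proved in Appendix C.

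### B. When the Satellite Helps

Using (2), define the satellite's *effective update time*
$$T_{\rm sat}=\tau_{\rm sat}+s_{\rm sat}.$$
Let $u^\circ$ minimize $\Phi$ over $\mathcal P_0$. Write $\gamma_m^\circ=\gamma_m(u^\circ)$ for the update rates and $P_m^\circ=N_m(u^\circ)/\gamma^\circ_m$ for the peak ages at this terrestrial optimum. Define
$$\Theta=\frac{\sum_m w_mP_m^\circ/\gamma_m^\circ}{\sum_m w_m/\gamma_m^\circ}. \tag{7}$$

**Proposition IV.3.**

*(a) In every network, the satellite helps if $T_{\rm sat}<\Theta$.*

*(b) Suppose all terrestrial nodes have the same mean service time. Then $\Phi$ is convex on $\mathcal P_0$, and the satellite helps if and only if $T_{\rm sat}<\Theta$.*

Part (b) allows any graph, weights, coverage radii and number of UAVs. Neither side of the inequality involves $\lambda_U$. In this case the length of the outages can affect how much the satellite helps, but not whether it helps.

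### C. IoT-Satellite Scenario

Without UAVs the threshold has a closed form, even for unequal sensors.

**Proposition IV.4.** *Suppose there are no UAVs and each cell $m$ has exactly one sensor, also indexed by $m$. Then*
$$\Theta=\sum_m\tau_m+\frac{\sum_m s_m\sqrt{w_m\tau_m}}{\sum_m\sqrt{w_m\tau_m}} .$$
*The satellite helps if $T_{\rm sat}<\Theta$. It does not help if $T_{\rm sat}\ge\sum_m\tau_m+\max_ms_m$.*

In particular, for identical sensors with parameters $(l,p)$ and arbitrary cell weights, the satellite helps exactly when
$$T_{\rm sat}<1+\frac{(|\mathcal V|+1)\,l-1}{p}.$$
Propositions IV.3 and IV.4 are proved in Appendix D.

## V. Computing a Near-Optimal Policy

With unequal service times, $\Phi$ is in general not convex. For $c\in[1,2]^{\mathcal V}$ we use the convex upper bound
$$\Phi_c(u)=\sum_mw_m\frac{N_m(u)^2+c_m^2}{2c_m\gamma_m(u)} .$$

**Proposition V.1.**

*(a) If every $c_m=\sqrt2$, a minimizer $u$ of $\Phi_c$ over $\mathcal P$ satisfies $\Phi(u)\le\frac{3}{2\sqrt2}J^*<1.061\,J^*$.*

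*(b) Fix $n\ge1$. For each distribution $v$ on $\mathcal A$ whose entries are multiples of $1/n$, minimize $\Phi_c$ over $\mathcal P$ with $c_m=N_m(v)$. One of these at most $|\mathcal A|^n$ minimizers satisfies $\Phi(u)\le(1+\frac1{11n})J^*$.*

*(c) For rational data with packet counts in unary, and $0<\varepsilon<1$, an SR policy with $J_\pi\le(1+\varepsilon)J^*$ can be computed in time $|\mathcal A|^{O(1/\varepsilon)}$ times a polynomial in the input size.*

*The same statements hold for $\mathcal P_0$ and $J_0^*$.*

The proof is in Appendix E. The next result shows that $1/\varepsilon$ cannot be removed from the exponent unless FPT = W[1]. It also shows that, unless P = NP, no polynomial-time test extends Proposition IV.3(b) to all networks.

**Proposition V.2.** *Consider networks with identical sensors, one UAV of radius one, at most two packets per update, and $p_{\rm IoT}>p_{\rm UAV}>p_{\rm sat}$.*

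*(a) Deciding whether the satellite helps is coNP-hard.*

*(b) $J_0^*$ has no fully polynomial approximation scheme unless P = NP. Unless FPT = W[1], it has no $(1+\varepsilon)$-approximation running in time $f(\varepsilon)\cdot{\rm poly}(\text{input size})$ for a computable $f$.*

The proof is in Appendix F. Cells without sensors reward even UAV coverage, while cells with fast sensors reward concentrated UAV coverage. Meeting both demands encodes a clique.

## VI. Conclusion

We determined the optimal peak age of the network of [1] under joint control of mobility, scheduling and satellite use. With one terrestrial service time, a threshold decides whether the satellite helps. With two, that decision is coNP-hard, although the optimum can still be approximated to any fixed accuracy. For average age we proved only a lower bound. Its joint optimization, and controllers that may abort updates, remain to be studied.

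## Appendix

### A. Proof of Lemma III.1

Let $D$ be the duration of an attempt that is never interrupted. With probability $1-p_k$ it equals $1$. Otherwise it is $1$ plus a sum of $l_k-1$ independent geometric variables. Its generating function is therefore $\psi_k$, and the terrestrial values of $d_k,\tau_k,s_k$ follow.

The $n$-step probabilities of $A\to U$ and $U\to A$ are $\pi_U(1-\rho^n)$ and $\pi_A(1-\rho^n)$. Averaging over $n=D$ gives the stated probabilities. We have $\eta_k>0$ because $|\rho|<1$.

For the satellite, drop subscripts and put $z=1-\lambda_A$ and $g=g(z)$. Let $L$ be the number of consecutive available slots, counting the first slot of the attempt. It is independent of $D$, and $\mathbb P(L>n)=z^n$. The attempt lasts $\min(D,L)$ slots, so
$$d=\frac{\mathbb E[1-z^D]}{1-z}=\frac{1-\psi(z)}{\lambda_A}.$$
The next epoch is in state $U$ exactly when $L\le D$. This has probability $1-\psi(z)=\lambda_Ad$.

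Completion means that the first packet succeeds and $L\ge D$, which has probability $pg^{l-1}$. The conditional mean duration is
$$s=1+(l-1)\frac{zg'(z)}{g(z)}=1+\frac{l-1}{1-(1-p)z}.$$
Finally, $1-\psi(z)=(pz/g)(1-g^l)$, so $\tau=z(g^{-l}-1)/\lambda_A$. Substituting $1/g=1+\lambda_A/(pz)$ gives (2). ∎

### B. Proof of Lemma III.2

Consider the first $I$ attempts, idling included. Let $T\ge I$ be their total duration and $n_k$ the number made at node $k$. Let $C_m$ be the number of completed updates covering $m$, and $S_m$ their total duration. Let $\hat u_a$ be $\tau_a/T$ times the number of completed updates of activity $a$, and put $\hat u_{\rm idle}=n_{\rm idle}/T$. The vectors $\hat u$ are bounded.

The node, the starting availability and the covered set of an attempt are known when it starts. Given the past, its outcome has the law described in Appendix A, with uniformly bounded second moments. We apply the strong law for martingale differences to sums of durations, completion indicators, their products, and indicators of a change of availability. Each sum may be restricted to attempts with a given node, starting state or covered cell. Almost surely, each differs from the sum of its conditional means by $o(I)$. In particular, the last attempt lasts $o(T)$ slots. We draw three consequences.

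*Time.* We have $T=\sum_kd_kn_k+o(T)$, and node $k$ completes $d_kn_k/\tau_k+o(T)$ updates. Hence
$$\sum_{a\text{ of node }k}\hat u_a=\frac{d_kn_k}T+o(1),\qquad \sum_a\hat u_a=1+o(1). \tag{8}$$

*Availability.* Along the epochs, the numbers of changes $A\to U$ and $U\to A$ differ by at most one. The first is at least $\lambda_Ad_{\rm sat}n_{\rm sat}-o(T)$. The second is at most $\sum_{k\ne\rm sat}\pi_A\eta_kn_k+o(T)$. With (8), this shows that every limit point of $\hat u$ lies in $\mathcal P$. It lies in $\mathcal P_0$ if the satellite is unused.

*Coverage.* Suppose UAV $j$ has walked $v_0,\dots,v_n$. Its updates were taken at $v_0,\dots,v_{n-1}$. So the number covering $m$ differs from $\sum_{i=1}^nf_{m,(j,v_{i-1}v_i)}$ by at most $\frac12$. Also, for every node $k$, the total duration of its completed updates covering $m$ is $s_k$ times their number, plus $o(T)$. Therefore
$$C_m/T=\gamma_m(\hat u)+o(1),\qquad 1+S_m/T=N_m(\hat u)+o(1). \tag{9}$$

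Fix a sample path with these properties and a subsequence along which $\hat u\to u$. We may assume that every cell is refreshed infinitely often. Update number $C_m+1$ of cell $m$ starts after slot $T$. By (1), the first $C_m+1$ peaks therefore sum to at least $T+S_m$. Along the subsequence,
$$\bar A_m^{\rm peak}\ge\lim\frac{T+S_m}{C_m+1}=\frac{N_m(u)}{\gamma_m(u)} .$$
The same $u$ serves for all cells, which proves the first claim.

For (5), a cell that is never refreshed has infinite average age. For any other cell, deliveries split the $T$ slots into at most $C_m+1$ runs. A run of length $L$ following a delivery has ages at least $2,\dots,L+1$. By Cauchy–Schwarz,
$$\sum_{t\le T}A_m(t)\ge\frac{T^2}{2(C_m+1)}+\frac{3T}2-O(1).$$
Every subsequence of $\hat u$ has a limit point in $\mathcal P$, and single attempts last $o(T)$ slots. So (9) gives the pathwise form of (5), and Fatou's lemma completes the proof. ∎

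### C. Proof of Proposition IV.1 and Theorem IV.2

Under an SR policy, the availability at epochs is a two-state Markov chain. By Lemma III.1, it moves $U\to A$ with probability $\pi_A\eta$. It moves $A\to U$ with probability $\mu_{\rm sat}\lambda_Ad_{\rm sat}+(1-\mu_{\rm sat})\pi_U\eta$. Both are positive, so the fraction of epochs in state $A$ tends to
$$\beta=\frac{\pi_A\eta}{\pi_A\eta+\mu_{\rm sat}\lambda_Ad_{\rm sat}+(1-\mu_{\rm sat})\pi_U\eta}.$$
The satellite receives a fraction $\beta\mu_{\rm sat}$ of the attempts, and node $k$ receives $(1-\beta\mu_{\rm sat})\mu_k$. Direct substitution gives $\beta\mu_{\rm sat}/(1-\beta\mu_{\rm sat})=r$.

The successive cells of UAV $j$ form an irreducible reversible chain that traverses edge $e$ with limiting frequency $\chi_{j,e}$. So (8) gives $\hat u\to u$ almost surely.

When cell $m$ is refreshed, its peaks so far sum to $T+S_m+o(T)$. By (9), their average tends to $N_m(u)/\gamma_m(u)$. If $\gamma_m(u)=0$, the cell is never refreshed and both sides are infinite. This proves Proposition IV.1.

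If $\gamma_m(u)>0$, then from every state the cell is refreshed within a bounded number of attempts with probability bounded below. The peaks thus have uniformly bounded second moments, so their averages also converge in mean. This justifies the remark in Section II-D.

Now let $u\in\mathcal P$ have positive non-satellite coordinates, and let $u_k$ be the total share of node $k$. Put
$$X=\sum_{k\ne\rm sat}\frac{u_k}{d_k},\qquad \mu_k=\frac{u_k}{d_kX},\qquad \chi_{j,e}=\frac{u_{(j,e)}}{u_j}.$$
To realize $u$ we need $r=u_{\rm sat}/(d_{\rm sat}X)$. The inequality in (3) says exactly that this number is at most $\pi_A\eta/(\lambda_Ad_{\rm sat})$. As $\mu_{\rm sat}$ runs from $0$ to $1$, the value of $r$ in (6) runs continuously from $0$ to that bound. Hence some SR policy realizes $u$.

Mixing with the uniform distribution $\bar u$ on the non-satellite activities shows that such points are dense in $\mathcal P$ and in $\mathcal P_0$. Continuity of $\Phi$ and Lemma III.2 now give the theorem. ∎

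### D. Proof of Propositions IV.3 and IV.4

*Proposition IV.3(a).* Give share $x$ to the satellite and shares $(1-x)u^\circ$ to the other activities. This point lies in $\mathcal P$ for small $x$, since every $\theta_a>0$. The peak age of cell $m$ is
$$\frac{(1-x)\gamma_m^\circ P_m^\circ+xT_{\rm sat}/\tau_{\rm sat}}{(1-x)\gamma_m^\circ+x/\tau_{\rm sat}} .$$
Its derivative at $x=0$ is $(T_{\rm sat}-P_m^\circ)/(\tau_{\rm sat}\gamma_m^\circ)$. The weighted sum of these derivatives is negative when $T_{\rm sat}<\Theta$.

*Proposition IV.3(b).* Let $s$ be the common service time. For $u\in\mathcal P$ with $\Phi(u)<\infty$, put $\sigma=u_{\rm sat}/\tau_{\rm sat}$ and $q=1+\sigma(s_{\rm sat}-s)$. Then
$$\Phi(u)=s\sum_mw_m+q\sum_m\frac{w_m}{\gamma_m(u)} .$$
On $\mathcal P_0$ we have $q=1$, so $\Phi$ is convex there.

Let $\Lambda=\sum_m w_m/\gamma_m^\circ$ and $\Xi=\sum_m w_m/(\gamma_m^\circ)^2$, so that $\Theta=s+\Xi/\Lambda$. First-order optimality of $u^\circ$ gives $\sum_mw_m\gamma_m(v)/(\gamma^\circ_m)^2\le\Lambda$ for all $v\in\mathcal P_0$.

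Suppose $T_{\rm sat}\ge\Theta$, that is, $\Xi\le\Lambda(\tau_{\rm sat}+s_{\rm sat}-s)$. Splitting $u$ into its satellite and non-satellite parts,
$$0<\sum_m\frac{w_m\gamma_m(u)}{(\gamma_m^\circ)^2}\le(1-\sigma\tau_{\rm sat})\Lambda+\sigma\Xi\le q\Lambda .$$
Cauchy–Schwarz then gives $\sum_mw_m/\gamma_m(u)\ge\Lambda^2/(q\Lambda)$. Hence $\Phi(u)\ge s\sum_m w_m+\Lambda=J_0^*$.

*Proposition IV.4.* On $\mathcal P_0$ we have $\Phi=\sum_mw_m(s_m+\tau_m/u_m)$. It is minimized by $u_m^\circ\propto\sqrt{w_m\tau_m}$, with value
$$J_0^*=\sum_mw_ms_m+\Bigl(\sum_m\sqrt{w_m\tau_m}\Bigr)^2.$$
Since $w_m/\gamma_m^\circ\propto u_m^\circ$, equation (7) becomes $\Theta=\sum_mu_m^\circ(s_m+\tau_m/u_m^\circ)$, which is the stated formula.

Now suppose $T_{\rm sat}\ge\sum_m\tau_m+\max_m s_m$. For $u\in\mathcal P$ with $\Phi(u)<\infty$, and for every $m$,
$$\sum_i\tau_i\gamma_i(u)\le1-\sigma\tau_{\rm sat}+\sigma\sum_i\tau_i\le1+\sigma(s_{\rm sat}-s_m).$$
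The peak age of cell $m$ is $s_m+(1+\sigma(s_{\rm sat}-s_m))/\gamma_m(u)$. By Cauchy–Schwarz,
$$\Phi(u)\ge\sum_mw_ms_m+\Bigl(\sum_i\tau_i\gamma_i(u)\Bigr)\sum_m\frac{w_m}{\gamma_m(u)}\ge J_0^*. \qquad ∎$$

### E. Proof of Proposition V.1

The function $\Phi_c$ is convex because $x^2/y$ and $1/y$ are convex for $y>0$. Its $m$th term equals the $m$th term of $\Phi$ multiplied by
$$1+\frac{(N_m-c_m)^2}{2c_mN_m}\ge1. \tag{10}$$
Let $u^*$ minimize $\Phi$ and let $u$ minimize $\Phi_c$. Then $\Phi(u)\le\Phi_c(u)\le\Phi_c(u^*)$. For $c_m=\sqrt2$ and $N_m\in[1,2]$, the factor (10) is at most $3/(2\sqrt2)$. This proves (a).

For (b), let $v$ be the empirical distribution of $n$ independent draws from $u^*$. Then $c_m-1=N_m(v)-1$ is the average of $n$ independent $[0,1]$-valued variables with mean $x=N_m(u^*)-1$. Since $c_m\ge1$, the expectation of (10) at $u^*$ is at most
$$1+\frac{x(1-x)}{2n(1+x)}\le1+\frac{3-2\sqrt2}{2n}\le1+\frac1{11n}.$$
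Summing over cells gives $\mathbb E\,\Phi_c(u^*)\le(1+\frac1{11n})J^*$. So some $v$ satisfies this bound.

For (c), take $n=\lceil1/\varepsilon\rceil$. All coefficients are rationals of polynomial length. Also $\Phi_c\ge\sum_mw_m$, and $\Phi_c(\bar u)\le2^{\rm poly}$ for the point $\bar u$ of Appendix C. Choose $\delta=\varepsilon2^{-\rm poly}$ small enough. By convexity, restricting to $(1-\delta)\mathcal P+\delta\bar u$ then raises the minimum by a factor of at most $1+\varepsilon/4$.

On this polytope $\Phi_c$ has Lipschitz constant at most $2^{\rm poly}/\varepsilon^2$. The ellipsoid method minimizes an efficiently computable convex function over a rational polytope in time polynomial in the input size and the logarithms of the Lipschitz constant and the inverse error [14]. We can therefore solve each program within a further factor $1+\varepsilon/4$. The best output has positive non-satellite coordinates, and Appendix C converts it into an SR policy. The arguments for $\mathcal P_0$ are identical. ∎

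### F. Proof of Proposition V.2

Symbols introduced here are local to this proof. We reduce from Multicolored Clique: given a graph whose vertices have $k\ge4$ colors, decide whether some clique has one vertex of each color. This problem is NP-hard, and W[1]-hard with parameter $k$ [15].

Call each of the $K=\binom k2$ color pairs a *class*. Its *items* are the edges between the two colors, and we may assume that every class has an item. Two classes are *neighbors* if they share a color. Each class has $2(k-2)$ neighbors, so there are $Q=K(k-2)\in[K,K^2/2]$ neighboring pairs. A clique exists exactly when one item can be chosen per class so that neighboring choices have the same endpoint of the shared color.

Identify the vertices and items with distinct points of $\mathbb F_2^b$, with $b\ge3$ minimal. Let $H$ be the set of affine maps $\mathbb F_2^b\to\mathbb F_2$. It has polynomial size, at least $16$, and is closed under $h\mapsto1-h$. A uniform $h\in H$ takes independent uniform values at any two distinct points.

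**Step 1: the cell graph.** There are three kinds of cells.

- Each item has two *position cells*. The position cells of a class form a clique.
- Each neighboring pair $c,c'$ (in a fixed order) and each $h\in H$ give a *test cell*. Let $v(i)$ be the endpoint of item $i$ with the shared color. The test cell is adjacent to the position cells of the items $i\in c$ with $h(v(i))=1$, and of the items $i\in c'$ with $h(v(i))=0$.
- Each class $c$ and each $h\in H$ give a *sensed cell*. It is adjacent to the position cells of the items $i\in c$ with $h(i)=1$. Only these $n=K|H|$ cells have sensors.

Add a path through all test and sensed cells. The graph is then connected.

Let $\langle\cdot\rangle_1$ be the uniform average over sensed cells. Let $\langle\cdot\rangle_0$ be the following average over the unsensed cells: mass $1/(4K)$ is spread evenly on the position cells of each class, and mass $3/4$ evenly on the test cells.

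From a position cell, the UAV covers unsensed mass exactly $1/K$ and exactly $|H|/2$ sensed cells. From any other cell, it covers position cells of at most two classes and at most three further cells. That amounts to unsensed mass at most $\frac1{2K}+\frac9{64K}\le\frac3{4K}$, and fewer than $|H|/2$ sensed cells.

**Step 2: the parameters.** Put
$$\delta_0=10^{-5}K^{-3},\qquad p=\frac{\delta_0}{2n},\qquad \kappa=2-\frac{p|H|}2 .$$
By bisection, find a rational $R>1$ such that $\nu=R^2-1$ and the number $\delta$ defined by
$$\kappa K\nu+\delta(1+R)/2=1 \tag{11}$$
satisfy $\delta\in[\delta_0,2\delta_0]$. Then $\frac1{3K}\le\nu\le\frac1K$. Put $\Lambda=\kappa K+\delta/(2R)$, so that $\Lambda\nu\le1+\delta$.

An unsensed cell has weight $\Lambda\nu^2$ times its mass. A sensed cell has weight $\delta^2/(n^2p)$.

The sensors have $(l_k,p_k)=(1,1)$, and the UAV has $(2,p)$. For a rational $\omega>1$, the satellite has parameters $(2,p/\omega)$, with
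$$\lambda_A=\frac{p-p/\omega}{1-p/\omega}\le p,\qquad \lambda_U=\frac12 .$$
By (2), $s_{\rm sat}=s_{\rm UAV}=1+1/p$ and $p\tau_{\rm sat}=2\omega+\omega(\omega-1)/(1-p)$. The latter increases continuously from $2$. By bisection, choose $\omega$ so that
$$\kappa_0:=p\tau_{\rm sat}-pn=\kappa K-\frac{\delta}{1+R}+\xi\quad\text{with }\xi\in[\delta^2,2\delta^2]. \tag{12}$$
The whole construction takes polynomial time.

**Step 3: the objective.** Fix $u\in\mathcal P$ with $\Phi(u)<\infty$. Measure UAV and satellite update rates per $1/p$ slots, and split the rate of each edge equally between its endpoints. We use the following notation:

- $U$ and $\sigma$ are the total UAV and satellite rates.
- $x_i$ is the UAV rate at the position cells of item $i$, and $y_c=\sum_{i\in c}x_i$.
- $z=U-\sum_cy_c$ is the UAV rate at all other cells.
- $W_m$ is the rate of UAV and satellite updates covering $m$, so $W_m\le U+\sigma\le\frac12$.

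For a sensed cell whose sensor has share $u_m$, put $\Gamma_m=n(u_m+pW_m)$.

By (4), an unsensed cell has peak age $1+1/p+1/(pW_m)$. A sensed cell has peak age $1+n(1+W_m)/\Gamma_m$. Thus $p\Phi=C_0+F$, where $C_0=\Lambda\nu^2(1+p)+\delta^2/n\le1$ is a constant and
$$F=\Lambda\nu^2\langle1/W\rangle_0+\delta^2\langle(1+W)/\Gamma\rangle_1 .$$
The shares satisfy $2U+p\tau_{\rm sat}\sigma+\sum_mu_m\le1$. By Step 1, the $W_m$ of the sensed cells sum to at most $n\sigma+U|H|/2$. Hence
$$\kappa U+\kappa_0\sigma+\langle\Gamma\rangle_1\le1, \tag{13}$$
with equality when $z=0$ and there is no idling.

**Step 4: a lower bound.** Define
$$F_0=\Lambda\nu+\frac{\delta(1+R)}2\le 2,\qquad B=\langle(W-\nu)^2\rangle_0,\qquad \Delta=\frac1K\sum_c\Bigl(y_c^2-\sum_{i\in c}x_i^2\Bigr).$$
We claim that
$$F\ge F_0+z/4+B+\delta\Delta/32. \tag{14}$$

Let $\varphi(w)=\sqrt{1+w}$. On $[0,\frac12]$ we have $-\frac14\le\varphi''\le-\frac18$. By (13) and the AM–GM inequality,
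$$F\ge\Lambda\nu^2\langle1/W\rangle_0+2\delta\langle\varphi(W)\rangle_1+\kappa U+\kappa_0\sigma-1. \tag{15}$$
Put $\bar W=\sigma+\frac1K\sum_cy_c$, so that $U=K(\bar W-\sigma)+z$. Step 1 gives $\langle W\rangle_0\le\bar W+3z/(4K)$. The identity $\nu^2/W=2\nu-W+(W-\nu)^2/W$ then yields
$$\nu^2\langle1/W\rangle_0\ge2\nu-\bar W-\frac{3z}{4K}+2B. \tag{16}$$
A position cell of class $c$ has $W\in[\sigma+y_c,\ \sigma+y_c+z]$. Therefore
$$\frac1K\sum_c(\sigma+y_c-\nu)^2\le8B+2z^2\le8B+z. \tag{17}$$

The sensed cell $(c,h)$ has $W\ge\sigma+X$, where $X=\sum_{i\in c:\,h(i)=1}x_i$. The cell $(c,1-h)$ has $W\ge\sigma+y_c-X$. Since $\varphi''\le-\frac18$,
$$\varphi(\sigma+X)+\varphi(\sigma+y_c-X)\ge\varphi(\sigma)+\varphi(\sigma+y_c)+X(y_c-X)/8 .$$
By pairwise independence, $X(y_c-X)$ has average $(y_c^2-\sum_{i\in c}x_i^2)/4$ over $h$. Also,
$$\varphi(w)\ge R+\frac{w-\nu}{2R}-\frac{(w-\nu)^2}8 .$$
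Averaging over $c$ and $h$ and using (17), we obtain
$$2\langle\varphi(W)\rangle_1\ge\varphi(\sigma)+R+\frac{\bar W-\nu}{2R}-B-\frac z8+\frac\Delta{32}. \tag{18}$$

Insert (16) and (18) into (15). The terms in $\bar W$ cancel by the definition of $\Lambda$. Using (11) and (12), what remains is
$$F\ge F_0+\Bigl(\kappa-\frac{3\Lambda}{4K}-\frac\delta8\Bigr)z+(2\Lambda-\delta)B+\frac{\delta\Delta}{32}+\sigma\Bigl(\frac\delta{1+\varphi(\sigma)}-\frac\delta{1+R}+\xi\Bigr).$$
The coefficients of $z$ and $B$ are at least $\frac14$ and $1$.

By (11)–(13), $\kappa_0\sigma\le1\le\kappa_0\nu+2\delta$, so $\sigma\le\nu+\delta$. The function $1/(1+\varphi)$ is decreasing, with slope at least $-\frac18$. So the last bracket is at least $\xi-\delta^2/8\ge0$. This proves (14).

**Step 5: a clique gives $F=F_0$ without the satellite.** For each item of the clique, run the UAV at rate $\nu$ on the edge joining its two position cells. Every unsensed cell is then covered from exactly one chosen item, so it has $W=\nu$. Half of the sensed cells have $W=\nu$, and the rest have $W=0$.

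Take $\Gamma_m=\delta\varphi(W_m)$. The sensor shares are positive because $pn\le\delta/2$. By (11), all shares sum to one. Substitution gives $F=F_0$.

**Step 6: the satellite always gives $F\le F_0+5\delta^2$.** Take $U=0$, $\Gamma_m=\delta R$ and $\sigma=(1-\delta R)/\kappa_0$. The sensor shares are positive and total at least $\delta/2$. Sensors have $\theta=\frac12$, and $\lambda_A\le\delta/4$, so this point lies in $\mathcal P$.

Put $d=\sigma-\nu$. By (11) and (12), $\kappa_0d=\delta(R-1)/2-\xi\nu$, so $|d|\le\delta\nu$. Here $F=\Lambda\nu^2/\sigma+\delta(1+\sigma)/R$, and therefore
$$F-F_0=\Bigl(\kappa_0-\Lambda+\frac\delta R\Bigr)d+\xi\nu+\frac{\Lambda d^2}\sigma\le\delta^2\nu+2\delta^2\nu+2\Lambda\nu\delta^2\le5\delta^2 .$$

**Step 7: without a clique, $\sigma=0$ forces $F>F_0+10\delta^2$.** Suppose that $\sigma=0$ and $F\le F_0+10\delta^2$. By (14),
$$z\le40\delta^2,\qquad B\le10\delta^2,\qquad \Delta\le320\delta .$$
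By (17), $(y_c-\nu)^2\le120K\delta^2$, so $y_c\ge\nu/2$ for every class.

Let $i_c$ be an item of largest rate in class $c$. Then
$$y_c(y_c-x_{i_c})\le y_c^2-\sum_{i\in c}x_i^2\le320K\delta .$$
Since $\delta\le2\cdot10^{-5}K^{-3}$ and $\nu\ge1/(3K)$, this gives $y_c-x_{i_c}\le640K\delta/\nu\le\nu/8$.

There is no clique, so two neighboring choices $i_c,i_{c'}$ have different endpoints of the shared color. For a quarter of the maps $h$, the corresponding test cell is adjacent to the position cells of neither item. Each such cell has $W\le\nu/4+z\le\nu/2$. Hence
$$B\ge\frac3{16Q}\cdot\frac{\nu^2}4\ge\frac1{96K^4}>10\delta^2,$$
a contradiction.

**Step 8: conclusion.** We apply Theorem IV.2. If a clique exists, Steps 4 and 5 give
$$pJ^*=pJ_0^*=C_0+F_0\le3 .$$
If none exists, Steps 6 and 7 give
$$pJ^*\le C_0+F_0+5\delta^2<C_0+F_0+10\delta^2\le pJ_0^* .$$
So the satellite helps exactly when there is no clique, which proves (a).

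An approximation of $J_0^*$ within a factor $1+\delta_0^2$ also separates the two cases. Since $\delta_0^{-2}=O(k^{12})$, a fully polynomial scheme would solve Multicolored Clique in polynomial time. Since $\delta_0$ depends only on $k$, a scheme with running time $f(\varepsilon)\cdot{\rm poly}$ would solve it in fixed-parameter time. This proves (b). ∎
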